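# A Short Regret Proof for Online Service Request Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge node can make a vehicular service faster and more dependable by sending each request to several vehicles. Q. Li *et al.* gave a learning algorithm for choosing these vehicles and, for bounded virtual queues, bounded its time-average regret by $\Delta_B/\eta+O(N\sqrt{\log T/T})$. Their proof splits the loss into ten terms and imports their estimates from two earlier bandit analyses. We prove the bound, with smaller constants, in three short steps that invoke only Hoeffding's inequality. Like the original proof, ours assumes independent bounded outcomes and exact minimization for each request. The printed statement needs three corrections, which we justify by counterexamples: the cost queue must drain, $N$ must count all vehicle types, and $\Delta_B$ must be a valid drift constant. Our main theorem also drains the reliability queues and measures time from each type's first appearance. We cover the printed alternatives to these two conventions on explicit ranges of $T$, provided that the queues stay nonnegative and each type is sometimes absent.

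**Index Terms**—Vehicular edge computing, service request duplication, combinatorial bandits, Lyapunov optimization, regret analysis

## 1 Introduction

Vehicles with spare processors can serve the computing requests of their neighbors. Their response times are random, so it pays to duplicate a request and accept the first answer. Each copy consumes resources, however, and the response time distributions must be learned during operation. Q. Li *et al.* [1] treat this problem by combining virtual queues with optimistic estimates. Their main result [1, Theorem 1] bounds the latency lost against an oracle. A complete proof of it has to overcome three difficulties.

First, latency and the three reliability measures are nonlinear functions of the selected vehicles' outcomes. The proof in [1] handles them through the analysis of Chen *et al.* [2], which controls entire empirical distributions by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and then compares product distributions. Second, the estimation errors are weighted by queues that depend on the same observations. Third, the oracle meets its constraints only on average. For the last two points, [1] follows F. Li *et al.* [3] and passes through an auxiliary policy.

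For the first difficulty, we write all four nonlinear terms as one integral over a latency threshold. At a fixed threshold, the algorithm only estimates the bias of a coin. We take expectations before integrating, so the estimates never need to be accurate at all thresholds at once. For the second, we bound the loss on each sample path by nonnegative errors. For the third, we use one line of weak duality.

This paper makes the following contributions:

- We give a self-contained proof of the regret bound of [1], with smaller constants, for every horizon. It assumes independent bounded outcomes, exact minimization, and the conventions of Sections 3–5.
- We extend the proof to random peak queue lengths. Under stated conditions, we also extend it to the occurrence counter and the reliability queues printed in [1].
- We show that the bound can fail if the cost queue, the number $N$, or the constant $\Delta_B$ is taken literally from [1].

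Section 2 reviews earlier work. Sections 3 and 4 set up the model and the problem. Section 5 contains the algorithm and the proof. Section 6 compares the proofs and gives the counterexamples, and Section 7 concludes.

## 2 Related Work

The earlier work falls into three groups: learning with virtual queues, bandits with nonlinear rewards, and threshold decompositions.

**Learning With Virtual Queues.** Neely [4] develops the drift-plus-penalty method, which supplies our first step. F. Li *et al.* [3], following Hsu *et al.* [5], combine it with confidence bounds for sleeping bandits under fairness constraints. Liu *et al.* [6] apply drift arguments to linear bandits with general constraints. These works estimate mean rewards, whereas the latency of a duplicated request depends on whole distributions.

**Bandits With Nonlinear Rewards.** Chen *et al.* [2] introduce the Stochastically Dominant Confidence Bound (SDCB) used in [1]. Agarwal *et al.* [7] extend this approach to monotone stochastic optimization. Aoki and Nakamura [8] apply SDCB to path selection. All three use the DKW inequality. Hu and Ghuge [9] obtain a near-optimal dependence on the number of arms. These results do not include the virtual queues of [1].

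**Threshold Decompositions.** The formula for an expected minimum as an integral of tail products is classical, and Goel *et al.* [10] use it for the offline selection problem. Kveton *et al.* [11] bound differences of products by sums in cascading bandits. Merlis and Mannor [12] study weighted sums of smooth functions of means, including coverage rewards. Wang *et al.* [13] analyze the maximum reward through binary arms. Harada *et al.* [14] use superlevel sets to compare distributions within a confidence set.

These devices are not ours, and neither is the union bound over sample counts of Auer *et al.* [15]. Our contribution is to run the scalar analysis separately at each threshold, under one measure that carries all four nonlinear terms. We know of no proof of the theorem other than that in [1].

## 3 System Model

An Edge Node (EN) receives requests $t=1,2,\ldots$ and forwards them to Server Vehicles (SeVs) of $N$ types. The nonempty sets $\mathcal V_t$ of available types are i.i.d. After seeing $\mathcal V_t$, the EN selects a nonempty duplication set $\mathcal A_t\subseteq\mathcal V_t$. In [1], $N$ denotes both the number of types and $\max_t|\mathcal V_t|$. We use the first meaning (see Example 2).

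Each type has an i.i.d. sequence of outcomes, and its $n$th selection reveals the $n$th outcome. This is the usual representation of a stochastic bandit [16, Section 4.6]. The sequences are independent of each other, as in [2], and of the availability sets. An outcome consists of a latency and a computation time, which may be dependent.

We write $y^+=\max(y,0)$. Vector inequalities are coordinatewise, logarithms are natural, and minima over sets range over nonempty sets.

### 3.1 Service-Level Latency

A selected type $v$ answers after time $L_{t,v}\in[0,L_{\rm ext}]$. The request has latency $L_t=\min_{v\in\mathcal A_t}L_{t,v}$ and deadline $L_{\max}\in(0,L_{\rm ext}]$.

### 3.2 Duplication Cost

A selected type computes for time $L^C_{t,v}\in[0,L_{\max}]$, capped at the deadline as in [1, Section 5.1]. The request costs $C_t=\sum_{v\in\mathcal A_t}L^C_{t,v}$.

### 3.3 Service-Level Reliability

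Let $I_t=\mathbb 1\{L_t>L_{\max}\}$ and $X_t=(L_t-L_{\max})^+$. Reliability requires

$$\mathbb E[I_t]\le\epsilon,\qquad \limsup_n\frac{\sum_{t\le n}X_t}{\sum_{t\le n}I_t}\le a,\qquad \limsup_n\frac{\sum_{t\le n}X_t^2}{\sum_{t\le n}I_t}\le b, \tag{1}$$

where the last two conditions hold almost surely and $0/0=0$. Here $\epsilon\in(0,1)$, and $a,b>0$ are the first two moments of a prescribed generalized Pareto distribution.

## 4 Problem Formulation and Analysis

Problem P1 of [1] asks for the least long-run average latency subject to (1) and to a long-run average cost of at most $C^B$. Put

$$\mathbf g_t=(C_t,I_t,X_t,X_t^2),\qquad \boldsymbol\beta=(C^B,\epsilon,a,b).$$

Apply Fatou's lemma to the averages of $X_t-aI_t$ and $X_t^2-bI_t$. It shows that every policy feasible for P1 satisfies

$$\limsup_n\frac1n\sum_{t\le n}\mathbb E[\mathbf g_t]\le(C^B,\epsilon,\epsilon a,\epsilon b)\le\boldsymbol\beta. \tag{2}$$

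### 4.1 Problem Transformation

The virtual queues $\mathbf Q=(Q_0,Q_1,Q_2,Q_3)$ follow the standard recursion

$$\mathbf Q(1)=\mathbf 0,\qquad \mathbf Q(t+1)=(\mathbf Q(t)+\mathbf g_t-\boldsymbol\beta)^+. \tag{3}$$

The recursions printed in [1] differ in two ways. The cost queue never decreases, which makes the theorem false (Example 1). The reliability queues move only on failures and are not truncated at zero. We return to them in Corollary 1.

The drift constant $\Delta_B$ is any number such that

$$\tfrac12\,\mathbb E\|\mathbf g_t-\boldsymbol\beta\|^2\le\Delta_B\quad\text{for all }t. \tag{4}$$

For this role, [1] proposes $(C^B)^2+(1-\epsilon)^2+(M_{\max}-a)^2+(M_{\max}^2-b)^2$, where $M_{\max}$ is the largest overshoot. This value satisfies (4) term by term if, for instance, $C_t\le(1+\sqrt2)C^B$, $\epsilon\le1/2$, $M_{\max}\ge2a$ and $M_{\max}^2\ge2b$. It cannot be used unconditionally (Example 3).

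Fix $\eta>0$. For $\mathbf q\ge\mathbf 0$, let $f(\mathbf q,\mathcal A)$ be the expectation of $\eta L_t+\mathbf q\cdot\mathbf g_t$ when the fixed set $\mathcal A$ is selected. The per-request problem of [1] is

$$\text{P2}:\quad\min_{\mathcal A\subseteq\mathcal V_t}f_t(\mathcal A),\qquad f_t(\mathcal A)=f(\mathbf Q(t),\mathcal A).$$

We denote its optimal value by $f_t^{\min}$.

### 4.2 Oracle Solution

An *oracle* is any policy that may know the distributions, does not see outcomes in advance, and satisfies $\limsup_n\frac1n\sum_{t\le n}\mathbb E[\mathbf g_t^*]\le\boldsymbol\beta$. Its average latency and the regret against it are

$$L^*=\liminf_n\frac1n\sum_{t\le n}\mathbb E[L_t^*],\qquad R(T)=\sum_{t=1}^T\big(\mathbb E[L_t]-L^*\big).$$

By (2), every feasible policy for P1 is an oracle. When P1 is feasible, so is the policy that solves P2 with the true distributions and its own queues. We check this after the proof.

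## 5 Algorithm Design

### 5.1 Cost and Latency Estimation

The two estimators of [1] are instances of one rule. Take a $[0,1]$-valued function of the outcome of type $v$. Let $\theta$ be its mean and $\hat\theta_n$ its average over the first $n$ outcomes. If $v\in\mathcal V_t$ has been selected $h$ times before request $t$, set

$$\bar\theta_t=\left(\hat\theta_h-\sqrt{\frac{3\log(t-k_v)}{2h}}\right)^{+}, \tag{5}$$

with $\bar\theta_t=0$ for $h=0$. Here $k_v$ is the first request at which $v$ is available, so $h\le t-k_v$. In [1], $k_v$ counts occurrences, which gives $\log0$ for a type that has never been absent. Corollary 1 treats that choice.

Rule (5) is applied to

$$c_v=\mathbb E[L^C_{t,v}]/L_{\max},\qquad S_v(x)=\Pr(L_{t,v}>x),\quad 0\le x\le L_{\rm ext}.$$

The resulting $\bar c_{t,v}$ is the cost estimate of [1]. The function $\bar S_{t,v}$ is the tail of the SDCB distribution on $[0,L_{\rm ext}]$. We need one standard fact about sample means.

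**Lemma 1** *(Hoeffding's inequality [17]). If $\hat\theta_n$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\theta$, then $\Pr(\hat\theta_n-\theta>r)\le e^{-2nr^2}$ for all $r\ge0$.*

### 5.2 Obtaining the Duplication Set

Let $\bar f_t$ be $f_t$ evaluated with mean costs $L_{\max}\bar c_{t,v}$ and independent latencies with tails $\bar S_{t,v}$. This is the objective in [1, (20)].

**Algorithm 1.** For each request $t$:

1. Observe $\mathcal V_t$ and form the estimates (5).
2. Select $\mathcal A_t\in\arg\min_{\mathcal A\subseteq\mathcal V_t}\bar f_t(\mathcal A)$, breaking ties by any fixed rule.
3. Observe the selected outcomes and update the queues by (3).

All estimates of an unsampled type are zero, so adding it to a minimizer gives another minimizer. The forced selection of new types in [1] is therefore one way of breaking ties.

### 5.3 Algorithm Performance Analysis

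Following [1], put

$$\bar M_1=\eta L_{\rm ext},\qquad \bar M_2=\tfrac12L_{\max}Q_0^{\max},\qquad \bar M_3=Q_1^{\max},$$
$$\bar M_4=(L_{\rm ext}-L_{\max})Q_2^{\max},\qquad \bar M_5=(L_{\rm ext}-L_{\max})^2Q_3^{\max}.$$

Also put $M=\bar M_1+2\bar M_2+\bar M_3+\bar M_4+\bar M_5$ and

$$\Gamma_T=\sqrt{6T\log T}+\sqrt T+1+\frac{\pi^2}{6},\qquad B_T=4\sqrt{3T\log T}+1+\frac{5\pi^2}{12}.$$

**Theorem 1.** *Run Algorithm 1 in the model of Section 3. Let $T\ge1$, let $\Delta_B$ satisfy (4), and let $\mathbf Q^{\max}$ be a constant vector with $\mathbf Q(t)\le\mathbf Q^{\max}$ for $t\le T$. Then, against every oracle,*

$$\frac{R(T)}T\le\frac{\Delta_B}\eta+\frac{NM\Gamma_T}{T\eta}. \tag{6}$$

*In particular, the bound of [1, Theorem 1] holds:*

$$\frac{R(T)}T\le\frac{\Delta_B}\eta+\frac1{T\eta}\sum_{i=1}^52\bar M_iNB_T. \tag{7}$$

**Proof.** *1) From regret to the per-request problem.* Fix $\mathbf q\ge\mathbf 0$. At every request, the oracle has

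$$\mathbb E[\eta L_t^*+\mathbf q\cdot\mathbf g_t^*]\ge\mathbb E\min_{\mathcal A\subseteq\mathcal V_t}f(\mathbf q,\mathcal A).$$

The right side does not depend on $t$, so averaging over requests shows that it is at most $\eta L^*+\mathbf q\cdot\boldsymbol\beta$. Since $\mathcal V_t$ is independent of $\mathbf Q(t)$,

$$\mathbb E[f_t^{\min}]\le\eta L^*+\mathbb E[\mathbf Q(t)\cdot\boldsymbol\beta]. \tag{8}$$

Squaring (3), taking expectations and telescoping gives

$$0\le\tfrac12\mathbb E\|\mathbf Q(T+1)\|^2\le T\Delta_B+\sum_{t=1}^T\mathbb E[\mathbf Q(t)\cdot(\mathbf g_t-\boldsymbol\beta)]. \tag{9}$$

Add $\eta R(T)$ to (9). By (8) and the identity $\mathbb E[\eta L_t+\mathbf Q(t)\cdot\mathbf g_t]=\mathbb E[f_t(\mathcal A_t)]$,

$$\eta R(T)\le T\Delta_B+\mathbb E\sum_{t=1}^T\big(f_t(\mathcal A_t)-f_t^{\min}\big). \tag{10}$$

*2) From the per-request problem to scalar errors.* Define a measure on $[0,L_{\rm ext}]$ by

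$$\mu_{\mathbf q}(dx)=\eta\,dx+q_1\delta_{L_{\max}}(dx)+\mathbb 1\{x>L_{\max}\}\big(q_2+2q_3(x-L_{\max})\big)dx,$$

where $\delta_{L_{\max}}$ is a unit point mass. Then $\eta L_t+q_1I_t+q_2X_t+q_3X_t^2=\mu_{\mathbf q}([0,L_t))$. A minimum exceeds $x$ exactly when all its entries do, so

$$f_t(\mathcal A)=Q_0(t)L_{\max}\sum_{v\in\mathcal A}c_v+\int\prod_{v\in\mathcal A}S_v(x)\,\mu_{\mathbf Q(t)}(dx). \tag{11}$$

The same formula with $\bar c_{t,v}$ and $\bar S_{t,v}$ gives $\bar f_t$. Since $\mathcal A_t$ minimizes $\bar f_t$, every $\mathcal A\subseteq\mathcal V_t$ satisfies

$$f_t(\mathcal A_t)-f_t(\mathcal A)\le\big[f_t(\mathcal A_t)-\bar f_t(\mathcal A_t)\big]+\big[\bar f_t(\mathcal A)-f_t(\mathcal A)\big].$$

For numbers in $[0,1]$, changing one factor at a time gives $\prod y_v-\prod z_v\le\sum(y_v-z_v)^+$. The same bound holds for $\sum y_v-\sum z_v$. Apply these bounds to both brackets through (11). The resulting terms are nonnegative, so we may replace $\mathbf Q(t)$ by $\mathbf Q^{\max}$. Summing over $t$ yields

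$$\sum_{t=1}^T\big(f_t(\mathcal A_t)-f_t^{\min}\big)\le\sum_{v=1}^N\left[Q_0^{\max}L_{\max}Z(c_v)+\int Z(S_v(x))\,\mu_{\mathbf Q^{\max}}(dx)\right], \tag{12}$$

where, for a mean $\theta$ of type $v$ estimated by (5),

$$Z(\theta)=\sum_{t\le T:\,v\in\mathcal A_t}(\theta-\bar\theta_t)^++\sum_{t\le T:\,v\in\mathcal V_t}(\bar\theta_t-\theta)^+.$$

The measure $\mu_{\mathbf Q^{\max}}$ has mass $\bar M_1+\bar M_3+\bar M_4+\bar M_5$, so the weights in each bracket of (12) total $M$. By (10) and (12), it suffices to show that $\mathbb E[Z(\theta)]\le\Gamma_T$.

*3) The scalar error.* In the first sum of $Z(\theta)$, each sample count $n=0,\ldots,T-1$ occurs at most once. That sum is thus at most

$$1+\sum_{n=1}^{T-1}\left(|\hat\theta_n-\theta|+\sqrt{\frac{3\log T}{2n}}\right).$$

Since $\operatorname{Var}(\hat\theta_n)\le1/(4n)$ and $\sum_{n<T}n^{-1/2}\le2\sqrt T$, its expectation is at most $1+\sqrt T+\sqrt{6T\log T}$.

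In the second sum, each value $s=t-k_v$ occurs at most once. Its term is at most 1, and it vanishes unless $\hat\theta_n-\theta>\sqrt{3\log s/(2n)}$ for some $1\le n\le s$. By Lemma 1, this event has probability at most $s\cdot s^{-3}$. The second sum therefore has expectation at most $\sum_{s\ge1}s^{-2}=\pi^2/6$. This proves (6).

Finally, $M\le2\sum_i\bar M_i$ and $\Gamma_T\le B_T$, which gives (7). The last inequality is immediate for $T=1$, and for $T\ge2$ it follows from $\sqrt T\le2\sqrt{T\log T}$. □

The first term of (6) is the price of handling the constraints by queues. The second is the cumulative error in learning one bounded mean, multiplied by the total weight $NM$.

Step 1 also settles the claim left open in Section 4.2. Suppose that P1 is feasible, and consider the policy that solves P2 exactly. For this policy, (8) gives $\mathbb E[\mathbf Q(t)\cdot(\mathbf g_t-\boldsymbol\beta)]\le\eta L_{\rm ext}$. Its increments are bounded, so the computation in (9) gives $\mathbb E\|\mathbf Q(n+1)\|^2=O(n)$. Since $\sum_{t\le n}(\mathbf g_t-\boldsymbol\beta)\le\mathbf Q(n+1)$, it is an oracle.

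### 5.4 Variants of the Analysis

Part (a) below removes the deterministic queue bound. Parts (b) and (c), which may be combined, treat the conventions printed in [1].

**Corollary 1.** *Keep the hypotheses of Theorem 1, except as stated.*

*(a) Bound (7) holds with each $Q_i^{\max}$ replaced by $(\mathbb E\max_{t\le T}Q_i(t)^2)^{1/2}$.*

*(b) Let $k_v$ count the occurrences of $v$ up to request $t$, and use $\log\max(t-k_v,1)$ in (5). Suppose that $p_v=\Pr(v\in\mathcal V_t)<1$ for all $v$, and put $\rho=\max_vp_v/(1-p_v)$. Then (6) holds with $4\rho^2$ in place of $\pi^2/6$, and (7) holds for $T\ge\max(4,\rho^4)$.*

*(c) Let $Q_1,Q_2,Q_3$ be any nonnegative functions of the past, such as those of [1, (12)–(14)] truncated at zero. Against a feasible policy for P1, (6) holds with the additional term $\epsilon(Q_1^{\max}+aQ_2^{\max}+bQ_3^{\max})/\eta$. Bound (7) holds whenever $\epsilon T\le NB_T$.*

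**Proof.** (a) Inequality (12) holds on each path with the peak queue lengths as weights. Step 3 and the triangle inequality in $L^2$ give

$$\|Z(\theta)\|_2\le1+\sqrt T+\sqrt{6T\log T}+\sum_{s=1}^Ts^{-1}\le B_T.$$

Apply the Cauchy–Schwarz inequality to each product of a peak length and a $Z$.

(b) Only the second sum in Step 3 changes, because $t-k_v$ now counts absences. Condition on the availability sets. By Lemma 1, an occurrence preceded by $j$ absences and $m$ occurrences contributes at most $m/\max(j,1)^3$ in expectation.

Let $G_j$ count the occurrences preceded by exactly $j$ absences. The $G_j$ are independent geometric variables with $\mathbb E[G_j]\le\rho$ and $\mathbb E\binom{G_j}2\le\rho^2$. Over these occurrences, the values of $m$ sum to $G_j\sum_{i<j}G_i+\binom{G_j}2$, whose mean is at most $(j+1)\rho^2$. The total contribution is at most

$$\rho^2\Big(1+\sum_{j\ge1}(j+1)j^{-3}\Big)\le4\rho^2.$$

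For $T\ge\max(4,\rho^4)$, we have $\sqrt T+4\rho^2\le5\sqrt T\le(4\sqrt3-\sqrt6)\sqrt{T\log T}$, which gives (7).

(c) In Step 1, apply (9) to $Q_0$ alone and use $Q_1I_t+Q_2X_t+Q_3X_t^2\ge0$. In (8), replace $\boldsymbol\beta$ by the smaller vector in (2). This produces the additional term. Since $X_t\le(L_{\rm ext}-L_{\max})I_t$, the same argument also works with the additional term $\epsilon(\bar M_3+\bar M_4+\bar M_5)/\eta$. When $\epsilon T\le NB_T$, the unused factor 2 in (7) absorbs it. □

For the values $N=10$ and $\epsilon=0.01$ used in [1], the condition in (c) holds for every $T\le10^8$.

### 5.5 Limitations of the Analysis

Two limitations are shared with the proof in [1]. First, the set $\mathcal A_t$ must minimize $\bar f_t$ exactly. We claim nothing for the greedy routine that [1] uses to approximate this step. Second, the theorem bounds regret in terms of the queue lengths. It does not show that the queues stay small or that the algorithm satisfies (1).

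## 6 Evaluation

### 6.1 Comparison of the Proofs

The table compares Section 5.3 with the proof in [1], including the material that proof imports.

| | Proof in [1], with [2] and [3] | Section 5.3 |
|---|---|---|
| Error terms | Ten | One scalar error $Z$, with two sums |
| Nonlinear terms | Four, through comparison of product distributions | One identity, (11) |
| Concentration | DKW and Hoeffding inequalities | Hoeffding's inequality |
| Optimism | At all thresholds simultaneously | At one threshold at a time |
| Coefficient of $N\bar M_i\sqrt{T\log T}$, $i\ne2$ | $8\sqrt3$ | $\sqrt6$ |
| Same coefficient, $i=2$ | $8\sqrt3$ | $2\sqrt6$ |

### 6.2 Necessity of the Corrections

In the examples, outcomes are deterministic pairs (latency, computation time), and $L_{\max}=L_{\rm ext}$. No request fails, so $Q_1=Q_2=Q_3=0$. We show in each case that $Q_0^{\max}=O(\log T)$. For fixed $N$, the right side of (7) then tends to $\Delta_B/\eta$.

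In the first two examples, $L_{\max}=1$, $C^B=1/2$ and $\eta>2\Delta_B$. Type 1 is always available and has outcome $(1/2,1/2)$. Selecting it alone is feasible and solves P2 with empty queues, so $L^*=1/2$. Up to request $T$, a type of cost at least $1/2$ with at least $24\log T$ samples has estimated cost at least $1/4$.

**Example 1 (the cost queue).** Use the printed recursion $Q_0(t+1)=Q_0(t)+(C_t-C^B)^+$. Add types 2 and 3, always available, with outcomes $(1,0)$ and $(1,1)$. We have $\bar f_t(\{2\})\le\eta$. Hence, once $Q_0>4\eta$, types 1 and 3 are selected only $O(\log T)$ more times. It follows that $Q_0^{\max}=O(\log T)$.

The queue does pass $4\eta$. Otherwise type 3 is selected finitely often, so eventually $\bar f_t(\{3\})=0$, and thus $\bar f_t(\mathcal A_t)=0$. This requires a selected type with at most $\frac32\log t$ samples, which happens only $O(\log T)$ times up to request $T$. Therefore $R(T)/T\to1/2$, and (7) fails.

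**Example 2 (the number $N$).** Let $\mathcal V_t=\{1,v_t\}$, where $v_t$ is uniform among $T^3$ further types with outcome $(1,1/2)$. The queue grows only when both types are selected, which requires $Q_0(t)\bar c_{t,1}\le\eta$. Hence $Q_0^{\max}=O(\log T)$.

With probability at least $1-1/T$, every $v_t$ with $t\le T$ is new, so $\bar f_t(\mathcal A_t)=0$ throughout. After $24\log T$ samples, type 1 can then be selected only together with $v_t$ and only while $Q_0=0$. This happens at most once. Thus $R(T)/T\to1/2$, and (7) fails with $N=\max_t|\mathcal V_t|=2$.

**Example 3 (the constant $\Delta_B$).** Let $L_{\max}=D$ be a large multiple of 16, and let $C^B=1$ and $\eta=1/64$. Three types are always available, with outcomes $(D,0)$, $(D/2,1/2)$ and $(D/4,D/4)$. We compare with the feasible policy that always selects type 2.

Call a request *settled* if every selected type has confidence radius at most $1/(4D)$ in (5). All but $O(\log T)$ requests are settled. A settled request that uses type 2 or 3 has $Q_0/4\le\bar f_t(\{1\})\le D/64$. Hence $Q_0^{\max}=O(\log T)$, and by (3), type 3 is used at most $4T/D+O(\log T)$ times.

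Only requests that use type 3 raise the queue, and a settled request with $Q_0=0$ uses type 3. A settled request that uses type 2 without type 3 therefore has $0<Q_0\le D/16$ and lowers $Q_0$ by $1/2$. Any stretch without type 3 contains at most $D/8$ such requests, so there are at most $T/2+O(\log T)$ in all.

Thus type 1 is selected alone at least $(1/2-4/D)T-O(\log T)$ times, and $R(T)/T\ge D/4-3-o(1)$. The printed value of $\Delta_B$ does not depend on $D$, since $M_{\max}=0$. With that value, (7) fails for large $D$ against this policy, and hence against the optimum of P1.

## 7 Conclusion

We have proved the regret bound for online service request duplication, with smaller constants, for independent bounded outcomes and exact minimization, after correcting its printed statement. A drift inequality reduces the regret to the per-request problem. One integral reduces that problem to scalar means, and Hoeffding's inequality completes the estimate. It remains to find a comparable guarantee for the greedy implementation.

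## References

[1] Q. Li, X. Ma, A. Zhou, C. Joo, and S. Wang, "Online service request duplicating for vehicular applications," *IEEE Trans. Mobile Comput.*, 2023, doi: 10.1109/TMC.2022.3148170.

[2] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NIPS*, 2016, pp. 1659–1667.

[3] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *Proc. IEEE INFOCOM*, 2019, pp. 1702–1710. Full version: arXiv:1901.04891.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell, "Integrating online learning and adaptive control in queueing systems with uncertain payoffs," in *Proc. Inf. Theory Appl. Workshop*, 2018.

[6] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," 2021, arXiv:2102.05295.

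[7] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

[8] S. Aoki and A. Nakamura, "Selecting k paths with the minimum longest path length in the stochastic semi-bandit setting," 2026, arXiv:2609.14557.

[9] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," 2026, arXiv:2610.17320.

[10] A. Goel, S. Guha, and K. Munagala, "How to probe for an extreme value," *ACM Trans. Algorithms*, vol. 7, no. 1, 2010, Art. no. 12.

[11] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Combinatorial cascading bandits," 2015, arXiv:1507.04208.

[12] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," 2019, arXiv:1905.03125.

[13] Y. Wang, W. Chen, and M. Vojnović, "Combinatorial bandits for maximum value reward function under max value-index feedback," 2023, arXiv:2305.16074.

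[14] T. Harada, Y. Kawase, and H. Sumita, "Beyond monotonicity: Stochastic online optimization under semi-bandit feedback," 2026, arXiv:2611.02739.

[15] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, pp. 235–256, 2002.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
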